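# Tight FPT Approximations for $k$-Median and $k$-Means with Linked Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Addad, Gupta, Kumar, Lee and Li showed that $1+2/e$ and $1+8/e$ are the best approximation factors for $k$-Median and $k$-Means in FPT time. We ask what replaces these numbers when the centers are linked to one another, for instance when they must come from few groups or form a connected network. The answer is an infinite sequence of thresholds $1+2q_h$ and $1+8q_h$, where the $q_h$ are the extinction probabilities of a critical branching process. We determine the threshold for every recursively enumerable class of binary constraint patterns, and for first-order constraints on every subgraph-closed graph class. Whenever feasibility is tractable, the threshold is a term of the sequence or its limit. The same classification holds for monotone submodular maximization. The lower bounds assume the Parameterized Inapproximability Hypothesis, which follows from the ETH.

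## 1 Introduction

How well can we cluster when the choice of one center restricts the choice of the others? A company may open $k$ warehouses but sign with only a few landlords. A city may place $k$ stops, provided they lie on one bus line.

The FPT algorithm of Cohen-Addad, Gupta, Kumar, Lee and Li [CGK+19] makes this question precise. It first guesses $k$ lists of facilities, such that any choice of one facility per list is a $(3+\varepsilon)$-approximation for $k$-Median. It then makes the choice by submodular maximization, which gives the optimal factor $1+2/e+\varepsilon$. The first step works under any constraint for which a feasible choice can be found. The second needs the choices in different lists to be independent. So which thresholds between $1+2/e$ and $3$ occur, and what decides among them?

**Our Results.** Define
$$q_0=0,\qquad q_h=e^{\,q_{h-1}-1},\qquad q_\infty=\lim_h q_h=1 .$$
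Thus $q_h$ is the probability that a branching process with Poisson(1) offspring is extinct by generation $h$. We study three problems, and find the following thresholds.

| Problem | Threshold | $h=1$ | $h=2$ | $h=3$ | $h=4$ | $h=\infty$ |
|---|---|---|---|---|---|---|
| $k$-Median | $1+2q_h$ | 1.736 | 2.063 | 2.252 | 2.376 | 3 |
| $k$-Means | $1+8q_h$ | 3.943 | 5.252 | 6.007 | 6.503 | 9 |
| Monotone submodular maximization | $1-q_h$ | 0.632 | 0.469 | 0.374 | 0.312 | 0 |

A factor is the *threshold* if deterministic FPT algorithms come within every $\varepsilon>0$ of it, and no FPT algorithm beats it by a constant under the Parameterized Inapproximability Hypothesis (PIH). The lower bounds in the last row hold already for coverage functions.

The simplest example is a budget on groups. An *$h$-level budget* consists of partitions $\mathcal P_1,\dots,\mathcal P_h$ of the facilities and numbers $k_1,\dots,k_h=k$. Each partition refines the previous one, and $\mathcal P_h$ consists of singletons. A solution may meet at most $k_i$ classes of $\mathcal P_i$.

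**Theorem 1 (Few Groups).** *For every fixed $h\ge1$, the three problems under $h$-level budgets have thresholds $1+2q_h$, $1+8q_h$ and $1-q_h$.*

So choosing $k$ medians from at most $k_1$ groups has threshold $1+2e^{1/e-1}\approx2.063$. FPT time is essential here. If each set of a Set Cover instance becomes a group with a facility at each of its elements, then it is NP-hard even to decide whether the optimum is zero.

**Patterns.** Our main results show that, in two general settings, no other numbers occur. A *pattern constraint* consists of a graph $H$ on $[k]$, a list of facilities for each vertex, and an arbitrary binary relation for each edge. A tuple $(f_1,\dots,f_k)$ is feasible if each $f_i$ is in its list and $(f_i,f_j)$ is in the relation of each edge $ij$.

A *$(0,b)$-nest* in a graph is a vertex. An *$(h,b)$-nest* consists of $b$ disjoint connected subgraphs, each containing an $(h-1,b)$-nest. The *nesting depth* of a class of graphs is the supremum of the $h$ such that, for every $b$, some member has an $(h,b)$-nest. It is $1$ for edgeless graphs, $2$ for star forests, and $\infty$ for paths.

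**Theorem 2 (Classification of Patterns).** *Let $H$ range over a recursively enumerable class of nesting depth $h\in\{0,1,\dots,\infty\}$. If the class has bounded treewidth, the three problems have thresholds $1+2q_h$, $1+8q_h$ and $1-q_h$. Otherwise feasibility is W[1]-hard.*

**First-Order Constraints.** We may instead restrict the network and allow any constraint expressible in first-order logic. Now the facilities are the vertices of a vertex-colored graph $G$, unrelated to the metric. The centers must satisfy a given formula $\varphi(x_1,\dots,x_k)$, and the parameter is $k+|\varphi|$.

An *$r$-copy* of a graph is a subgraph obtained by replacing its edges with internally disjoint paths of length at most $r$. Let $T_{h,b}$ be the complete $b$-ary tree with $h$ levels, so that $T_{1,b}$ is a vertex. The *forest depth* of a class is the supremum of the $h\ge 1$ such that, for some $r$ and every $b$, some member contains $b$ disjoint $r$-copies of $T_{h,b}$. It is $0$ if there is no such $h$.

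**Theorem 3 (Classification of Networks).** *Let $G$ range over a subgraph-closed class of forest depth $h\in\{0,1,\dots,\infty\}$. If the class is nowhere dense, the three problems under first-order constraints have thresholds $1+2q_h$, $1+8q_h$ and $1-q_h$. Otherwise feasibility is W[1]-hard.*

For classes closed under disjoint union, forest depth equals the *tree rank* of Gajarský et al. [GPS+24]. By their examples, the $k$-Median threshold is $1+2/e$ for bounded degree, $1+2q_{p+1}$ for pathwidth $p$, and $3$ for forests. The W[1]-hardness statements in Theorems 2 and 3 are known, and are included to complete the classification.

**Connectivity.** Plain connectivity is already as hard as any constraint with tractable feasibility above.

**Theorem 4 (Connected Centers).** *If the at most $k$ centers must induce a connected subgraph of a given graph, then $k$-Median and $k$-Means have thresholds $3$ and $9$. Under PIH, Connected Max $k$-Coverage has no constant-factor FPT approximation. The lower bounds hold on trees.*

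**Extensions.** When no constant factor is possible, a logarithmic one often is. We do not know whether the factor below is optimal.

**Theorem 5 (Bounded Expansion).** *On every class of bounded expansion, monotone submodular maximization under first-order constraints has a $1/(1+\log_2k)$-approximation in FPT time.*

Finally, replace the $h$-level budgets by opening costs. Each class of each $\mathcal P_i$ has a cost, paid once if it contains an open facility. We minimize opening costs plus client distances. The parameter is a given bound $k$ on the number of facilities in an optimal solution.

**Theorem 6 (Facility Location).** *The threshold for this problem is the root $\lambda_h$ of $\lambda=1+2e^{-(1-q_{h-1})\lambda}$. Here $\lambda_1\approx1.463$, $\lambda_2\approx1.688$, and $\lambda_h\to3$.*

**Roadmap:** Section 2 gives the algorithms for Theorems 1–4, and Section 3 the lower bounds. Theorems 5 and 6 are proved in Appendix B.

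### 1.1 Our Techniques

We write the feasible solutions as an expression built from unions and products. A union is a choice we can enumerate, and loses nothing. A product combines many independent choices, and turns a factor $\alpha$ into $1-e^{-\alpha}$. Thus $h$ nested products give $1-q_h$.

This recursion looks wasteful, since it solves each inner problem only approximately and then loses again outside. We show that all of the loss is necessary. The hard instance is the $h$-th Cartesian power of a Max Coverage instance, arranged as a tree.

The classifications then follow from packing arguments. If a class contains many disjoint structures of depth $h$, the next power embeds in it. If it does not, a small separator destroys all these structures, and we enumerate over the separator.

### 1.2 Related Work

For unconstrained $k$-Median, Manurangsi [Man20] sharpened the running-time lower bound of [CGK+19]. A recent preprint attains $1+2/e+\varepsilon$ in polynomial time [Ope26], and the threshold $\lambda_1$ of Guha and Khuller [GK99] for Facility Location has also been attained in polynomial time [HMM26]. In FPT time, the factor $1-1/e-\varepsilon$ extends to matroid intersections, and $1+2/e+\varepsilon$ to Matroid Median [Sub27].

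The closest work is by Ishihata, Maehara and Rigaux [IMR18], on submodular maximization under first-order constraints. They obtain a factor $1/2$ on classes of low degree, and $\Omega(1/\log k)$ in time $n^{O(\log k)}$ on classes of bounded expansion. For bounded degree, Theorem 3 improves the first factor to the optimal $1-1/e-\varepsilon$. Theorem 5 makes the second running time FPT.

Inamdar et al. [IJK+26] study Connected Max $k$-Coverage in FPT time. They give approximation schemes for biclique-free set systems and a hardness of $1-1/e+\varepsilon$ in general. Theorem 4 strengthens this hardness to every constant.

Several of our ingredients are known.

- The passage from $\alpha$ to $1-e^{-\alpha}$ is standard for greedy algorithms with approximate steps [HP98, CCPV11]. Recursive greedy algorithms appear in [CP05, IMR18].
- Covering instances were composed along trees in [HK03, KN11, KS12], for lower bounds in which the solution size grows with the input.
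- Guessing distances to a bicriteria solution, in place of a coreset, follows [GJ21, DLP25].
- Nests are a finite analogue of Schmidt's rank for rayless graphs [Sch83]. Claim 12 is a variant of [GPS+24, Lemma 4.3].

To our knowledge, the exact thresholds for $h\ge2$ and both classifications of approximability are new.

### 1.3 Preliminaries

An instance of size $n$ has clients $C$ and facilities $\mathbb F$ in a metric $d$, and distinct points may share a location. We write $\mathrm{cost}(S)=\sum_{j\in C}d(j,S)^z$, with $z=1$ for $k$-Median and $z=2$ for $k$-Means. Solutions are tuples in $\mathbb F^k$, possibly with repetitions, and we identify a tuple with its set of entries. A tuple *respects* lists $L_1,\dots,L_k$ if its $i$-th entry is in $L_i$ for every $i$.

Submodular functions $g$ are monotone, have $g(\emptyset)=0$, and are given by value oracles. We write $g(A\mid R)=g(A\cup R)-g(R)$ and $\alpha_h=1-q_h$. Thus $\alpha_0=1$ and $\alpha_h=1-e^{-\alpha_{h-1}}$. In describing algorithms, *bounded* means bounded in terms of the parameter, $\varepsilon$ and the fixed class.

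PIH [LRSZ20] concerns binary CSPs parameterized by the number of variables. It asserts that for some $\eta_0>0$, no FPT algorithm distinguishes satisfiable instances from those where every assignment violates an $\eta_0$ fraction of the constraints. It follows from the ETH [GLR+24].

A class is *nowhere dense* if, for each $r$, some clique has no $r$-copy in any member. It has *bounded expansion* if, for each $r$, the graphs with an $r$-copy in some member have bounded average degree. As usual, algorithms on classes whose sparsity bounds are not computable may be non-uniform in the parameter. We use five known facts.

- **(F1)** For a recursively enumerable class of patterns, a feasible tuple can be found in polynomial time if the treewidth is bounded. Otherwise feasibility is W[1]-hard [GSS01, Gro07].
- **(F2)** In a graph of treewidth $w$, a family of connected subgraphs without $b$ disjoint members can be hit by $(b-1)(w+1)$ vertices [RS86].
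- **(F3)** First-order model checking is FPT on nowhere dense classes, also with added unary predicates and relations along edges. It is W[1]-hard on all other subgraph-closed classes [DKT13, GKS17].
- **(F4)** On a class of bounded expansion, given $p$, we can partition the vertices in FPT time into boundedly many parts such that any $p$ parts induce a graph whose paths have bounded length [NO12]. Finite forest depth implies finite tree rank, and hence bounded expansion [GPS+24, Proposition 7.2].
- **(F5)** In time FPT in $\kappa$, we can find a subgraph isomorphic to a given $\kappa$-vertex tree, if one exists. We can also list maps $[n]\to[\kappa]$ such that on every set of at most $\kappa$ points one of them is injective [AYZ95].

## 2 The Approximation Algorithm

### 2.1 The Intuition

Consider $k$ centers from $k_1$ groups. We guess lists that guarantee a factor $3$, and we guess which centers share a group. For one such block of centers, we can try every group and recover an $\alpha_1$ fraction of the best improvement in cost. Different blocks are independent, so continuous greedy over the blocks recovers an $\alpha_2$ fraction. The resulting factor is $3-2\alpha_2=1+2q_2$.

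### 2.2 Reduction to Submodular Maximization

The next lemma is a deterministic version of the first step of [CGK+19]. The numbers $u_j$ play the role of their fictitious facilities.

**Lemma 7 (Lists).** *In FPT time we can compute a collection of guesses, each consisting of lists $L_1,\dots,L_k$ and numbers $(u_j)_{j\in C}$, such that:*

1. *For each guess, every $S$ respecting the lists has $d(j,S)^z\le u_j$ for all $j$.*
2. *Every $O\in\mathbb F^k$ respects the lists of some guess with $U:=\sum_ju_j\le(3^z+O(\varepsilon))\,\mathrm{cost}(O)$.*

*Proof.* Let $\mathrm{OPT}_0$ be the unconstrained optimum. Start with a constant-factor approximate solution $P$ [AGK+04, ANSW17] and add facilities greedily. While $\mathrm{cost}(P)-\mathrm{OPT}_0$ is positive, one of the $k$ optimal facilities reduces it by at least a $1/k$ fraction. So we reach $\mathrm{cost}(P)\le(1+\varepsilon)\mathrm{OPT}_0\le(1+\varepsilon)\mathrm{cost}(O)$ with $|P|=O(k\log(2/\varepsilon))$.

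Let $p(j)$ be a nearest point of $P$ to client $j$, and let $n_p$ count the clients with $p(j)=p$. Discard points with $n_p=0$. Put $a_p=n_p\,d(p,O)^z$, and guess $M=\max_pa_p$ among its at most $|P|n$ possible values. For each $p$, guess the index $i(p)$ of a nearest entry of $O$, and the value $\hat a_p$ of $a_p$ rounded up to a multiple of $\varepsilon M/|P|$. There are boundedly many such choices. Define
$$r_p=(\hat a_p/n_p)^{1/z},\qquad L_i=\{f: d(p,f)\le r_p\text{ whenever }i(p)=i\},\qquad u_j=\min_i\max_{f\in L_i}d(j,f)^z .$$
Guesses with an empty list are skipped.

The first property is immediate. For the correct guess, $O$ respects the lists and $u_j^{1/z}\le d(j,P)+r_{p(j)}$. Moreover,
$$\sum_jr_{p(j)}^z=\sum_p\hat a_p\le(1+\varepsilon)\sum_jd(p(j),O)^z\le(1+\varepsilon)\sum_j\big(d(j,P)+d(j,O)\big)^z .$$
Two applications of Minkowski's inequality give $U^{1/z}\le(3+O(\varepsilon))\,\mathrm{cost}(O)^{1/z}$. ∎

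**Corollary 8.** *Suppose that, for any lists, submodular maximization over the feasible tuples respecting them has an FPT $\beta$-approximation, where $0\le\beta\le1$. Then the clustering problem has an FPT approximation with factor $1+(3^z-1)(1-\beta)+O(\varepsilon)$.*

*Proof.* For each guess, maximize $g(S)=\sum_j\max_{f\in S}(u_j-d(j,f)^z)^+$, and return the cheapest tuple found. The function $g$ is a sum of maxima of nonnegative weights, so it is submodular. On tuples respecting the lists, $g(S)=U-\mathrm{cost}(S)$. For an optimal $O$ and the correct guess,
$$\mathrm{cost}(S)\le U-\beta\,(U-\mathrm{cost}(O))\le\big((1-\beta)3^z+\beta+O(\varepsilon)\big)\,\mathrm{cost}(O).\qquad∎$$

### 2.3 Unions and Products

For families of sets, let $\mathcal F_1\otimes\dots\otimes\mathcal F_m=\{A_1\cup\dots\cup A_m:A_i\in\mathcal F_i\}$. An *expression* is a rooted tree whose inner nodes are labeled $\cup$ or $\otimes$, and whose leaves are families with one member. Its *product depth* is the largest number of $\otimes$ nodes on a path from the root to a leaf.

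**Lemma 9 (Nested Greedy).** *Fix $h$. Given an expression of product depth at most $h$ whose products have boundedly many factors, submodular maximization over its family has an $(\alpha_h-\varepsilon)$-approximation in FPT time.*

*Proof.* Fix a large integer $N$ and call the following procedure on the root.

> **Algorithm Maximize$(\mathcal F,g)$**
>
> 1. At a leaf, return its set.
> 2. At a union, call Maximize on every child and return the best answer.
> 3. At a product $\mathcal F_1\otimes\dots\otimes\mathcal F_m$, let $\tau_1,\dots,\tau_m$ be independent and uniform in $[N]$. Maintain a random set $R$, initially empty, as a table of all $N^m$ outcomes. For each round $t=1,\dots,N$, and within it for $i=1,\dots,m$:
>    - let $A_{i,t}$ be the result of Maximize$(\mathcal F_i,\ A\mapsto\mathbb E\,g(A\mid R))$;
>    - add $A_{i,t}$ to $R$ in the outcomes where $\tau_i=t$.
>
>    Return the best outcome of $R$.

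Every final outcome of $R$ is a union of one member of each factor, so it is feasible. The functions passed to the children are submodular.

Suppose the calls at a product are $\beta$-approximate, and let $O=O_1\cup\dots\cup O_m$ with $O_i\in\mathcal F_i$. Write $R_t$ for the random set after round $t$. Just before step $(t,i)$, let $R^{-i}\subseteq R$ be the part contributed by factors other than $i$. It is independent of $\tau_i$, and it equals $R$ when $\tau_i=t$. So this step increases $\mathbb E\,g(R)$ by
$$\tfrac1N\,\mathbb E\,g(A_{i,t}\mid R^{-i})\ \ge\ \tfrac1N\,\mathbb E\,g(A_{i,t}\mid R)\ \ge\ \tfrac\beta N\,\mathbb E\,g(O_i\mid R)\ \ge\ \tfrac\beta N\,\mathbb E\,g(O_i\mid R_t).$$
Put $\Delta_t=g(O)-\mathbb E\,g(R_t)$. Summing over $i$ gives $\Delta_{t-1}-\Delta_t\ge\frac\beta N\Delta_t$. Hence the product is solved within the factor $1-(1+\beta/N)^{-N}$.

This map is increasing in $\beta$, and converges uniformly on $[0,1]$ to $1-e^{-\beta}$. For a suitable $N=N(h,\varepsilon)$, its $h$-th iterate at $1$ is therefore at least $\alpha_h-\varepsilon$. Each node is called at most $N^h$ times. Each function evaluation costs at most $(2N^m)^h$ oracle calls, where $m$ bounds the number of factors. ∎

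### 2.4 From Constraints to Expressions

**Lemma 10 (Decomposition).** *Let $h$ be finite. In each case below, given any lists, we can compute in FPT time an expression for the feasible tuples respecting them, or report that there are none. Its product depth is at most $h$, and its products have boundedly many factors.*

- *(a) $h$-level budgets.*
- *(b) Patterns from a class of bounded treewidth and nesting depth $h$.*
- *(c) First-order constraints on a class of forest depth $h$.*

A *system* is a pattern constraint that may have auxiliary variables besides the $k$ centers. Leaves of expressions record only the values of centers. We use one operation on a system with pattern $H$. To *split* on a valid assignment to a set $X$ of variables, delete the incompatible values from all other lists. The solutions extending the assignment then form a product, with one factor for the assignment and one for each component of $H-X$. Empty families are discarded, along with products containing them.

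A relation is *guided* by $G$ if each of its pairs consists of equal or adjacent vertices. A system is guided if all its relations are. Case (c) uses two claims, proved in Appendix A.

**Claim 11 (Guided Systems).** *On a class of bounded expansion, given $G$ and $\varphi$, we can compute in FPT time a collection of guided systems, each with boundedly many variables. Their solutions, restricted to $x_1,\dots,x_k$, are together exactly the tuples satisfying $\varphi$.*

**Claim 12 (Packing in a Ball).** *For all $r,h,b\ge1$ there is an $m$ such that every graph of radius at most $r$ with $m$ disjoint $r$-copies of $T_{h,b+r}$ contains an $r$-copy of $T_{h+1,b}$.*

*Proof of Lemma 10.* **(a)** Take a union over all successively refining partitions $Q_1,\dots,Q_h$ of $[k]$ with $|Q_i|\le k_i$, where $Q_h$ consists of singletons. For each, require that a block of $Q_i$ use a single class of $\mathcal P_i$. This is a product over the blocks of $Q_1$ of a union over the classes of $\mathcal P_1$. Each term is in turn a product over sub-blocks of a union over subclasses, and so on for $h$ levels. The last unions are restricted to the lists.

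**(b)** There are constants $b,w$ such that every pattern has treewidth at most $w$ and no $(h+1,b)$-nest. We show by induction on $h$ that these two properties give an expression of polynomial size and product depth at most $h$.

If $h=0$, the pattern has fewer than $b$ vertices, and we list all solutions. Otherwise consider the connected subgraphs that contain an $(h,b)$-nest. No $b$ of them are disjoint, so by (F2) they are hit by a set $X$ of constant size, which we find by brute force. Take the union over all valid assignments to $X$, and split on each. No component of $H-X$ has an $(h,b)$-nest, so by induction each has product depth at most $h-1$.

**(c)** By (F4) and Claim 11, it suffices to treat one guided system. Let $r$ be its number of variables. To *split at* a bounded vertex set $Z$, take the union over all choices of the variables with values in $Z$ and of those values. For each choice, delete $Z$ from the other lists and split. Maximal packings of $r$-copies of a bounded tree can be computed by (F5). We prove the following by induction on $\ell\ge1$, for every bounded $b$.

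> Suppose a connected subsystem has all its lists in an induced subgraph $G'$ with no $r$-copy of $T_{\ell+1,b}$. Then it has an expression of product depth at most $\ell-1$, whose size is a bounded multiple of $n^\ell$.

Take the union over the value $v$ of one variable. The subsystem is connected and guided, so we may restrict all lists to the ball $B$ of radius $r$ around $v$ in $G'$. Let $Z$ be the vertex set of a maximal packing of $r$-copies of $T_{\ell,b+r}$ in $B$. By Claim 12, $|Z|$ is bounded. If $\ell=1$, then $Z$ is all of $B$, and we list the solutions. Otherwise we split at $Z$. Since $B-Z$ has no $r$-copy of $T_{\ell,b+r}$, the components have product depth at most $\ell-2$. This completes the induction.

Since the forest depth is $h$, there is a $b$, depending only on $r$ and the class, such that $G$ has no $b$ disjoint $r$-copies of $T_{h+1,b}$. If $h=0$, then $G$ has bounded size and we list the solutions. Otherwise split at the vertex set of a maximal packing of such copies, and apply the statement above to each component with $\ell=h$. ∎

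### 2.5 Putting it all together

For finite $h$, Lemmas 9 and 10 give the factor $1-q_h-\varepsilon$ for submodular maximization. Corollary 8 turns this into $1+(3^z-1)q_h+O(\varepsilon)$ for clustering. The exponent of $n$ depends on the class, but not on $\varepsilon$.

For $h=\infty$, we use Corollary 8 with $\beta=0$, which only asks for a feasible tuple respecting the lists. For patterns this is (F1). For first-order constraints, we add the lists as colors and fix the variables one at a time using (F3).

Finally, a tuple is connected exactly when, for some tree on $[k]$, adjacent indices receive equal or adjacent facilities. We try all such trees and apply (F1). This proves the algorithmic parts of Theorems 1–4.

## 3 Hardness of Coverage with Linked Sets

The W[1]-hardness statements in Theorems 2 and 3 are (F1) and (F3). For the thresholds we need a form of Feige's gap that controls every number of sets. Its proof is in Appendix C.

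**Lemma 13 (Coverage Gap).** *Assume PIH and fix $\delta\in(0,1)$. Given a family $\mathcal S$ of subsets of $\Omega$ and a parameter $K\ge2$, no FPT algorithm distinguishes the following cases.*

- *(Completeness) Some $K$ sets $S^*_1,\dots,S^*_K$ cover $\Omega$.*
- *(Soundness) For every $t$, any $t$ sets cover at most a $1-e^{-t/K}+\delta$ fraction of $\Omega$.*

### 3.1 The Product Instance

Fix $h\ge1$, and consider the tree of all sequences over $\mathcal S$ of length at most $h$. The leaf $(S_1,\dots,S_h)$ covers the subset $S_1\times\dots\times S_h$ of $\Omega^h$. This instance has polynomial size. In the completeness case, the *planted leaves* $(S^*_{w_1},\dots,S^*_{w_h})$, for $w\in[K]^h$, cover $\Omega^h$.

Let $Y$ be a nonempty set of leaves, and let $\nu_iK^i$ be the number of distinct prefixes of length $i$ in $Y$. Thus $\nu_0=1$. For such a prefix $s$, let $\mathrm{cov}(s)$ be the fraction of $\Omega^{h-i}$ covered by the suffixes that follow $s$ in $Y$, with $\mathrm{cov}(s)=1$ for leaves. Put
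$$A_i=K^{-i}\sum_{|s|=i}\mathrm{cov}(s),\qquad \psi(a)=1-(1+a)e^{-a}.$$
Then $A_h=\nu_h$, and $A_0$ is the fraction of $\Omega^h$ covered by $Y$. Since $\psi'(a)=ae^{-a}$, we have $0<\psi(a)\le a^2/2$ for $a>0$.

**Lemma 14 (One Level).** *In the soundness case, for all $i\in[h]$ and $a>0$,*
$$A_{i-1}\le(\psi(a)+\delta)\,\nu_{i-1}+e^{-a}A_i. \tag{1}$$
*In particular, if every $\nu_i\le1$, then $A_0\le\alpha_h+h\delta$.*

*Proof.* Fix a prefix $s$ of length $i-1$ and a point $y\in\Omega^{h-i}$. Let $t(y)$ count the children of $s$ whose suffixes cover $y$. The points $\omega\in\Omega$ for which the suffixes of $s$ cover $(\omega,y)$ form a union of $t(y)$ sets of $\mathcal S$. Their fraction is at most
$$1-e^{-t(y)/K}+\delta\le\psi(a)+\delta+e^{-a}\,t(y)/K,$$
using the tangent to the concave function $1-e^{-x}$ at $a$. The average of $t(y)$ is the sum of $\mathrm{cov}$ over the children of $s$. Averaging over $y$, summing over $s$ and dividing by $K^{i-1}$ gives (1).

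If every $\nu_i\le1$, we show $A_i\le\alpha_{h-i}+(h-i)\delta$ by downward induction. It holds for $i=h$. For the step, apply (1) with $a=\alpha_{h-i}$ and use $\psi(a)+ae^{-a}=1-e^{-a}=\alpha_{h-i+1}$. ∎

In each reduction below, a facility either represents a leaf or covers nothing. Following [GK99], the clients are the points of $\Omega^h$. A client is at distance $1$ from the facilities covering it and at distance $3$ from the other facilities. All remaining distances are $2$. This is a metric, and a solution covering an $A_0$ fraction has cost
$$|C|\,\big(1+(3^z-1)(1-A_0)\big). \tag{2}$$

### 3.2 Embedding the Product Instance

For Theorems 1–3 we give constraints, with parameter bounded in terms of $K$, that allow the planted leaves and force every $\nu_i\le1$. Lemma 14 and (2) then give the claimed thresholds as $\delta\to0$. A class of infinite depth admits the reduction for every $h$. Depth $0$ needs no lower bound.

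*Proof of Theorem 1.* The facilities are the leaves, $\mathcal P_i$ groups them by their prefix of length $i$, and $k_i=K^i$. ∎

*Proof of Theorem 2.* Enumerate the class until a graph $H$ with an $(h,K)$-nest appears. The time taken and the size of $H$ depend only on $K$. The nest gives a connected vertex set $X_w$ for each nonempty word $w$ over $[K]$ of length at most $h$. Extending a word gives a subset, and distinct words of equal length give disjoint sets. For a vertex $v$, let $w(v)$ be the longest word whose set contains $v$, or the empty word if there is none.

The list of $v$ is a private copy of $\mathcal S^{|w(v)|}$. An edge $uv$ requires its two sequences to agree in their first $m$ entries, where $m$ is the length of the longest common prefix of $w(u)$ and $w(v)$. For each $w\in[K]^h$, fix one vertex $v_w\in X_w$. Its facilities represent the corresponding leaves. All other facilities cover nothing.

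Giving each $v$ the sequence of sets $S^*$ indexed by $w(v)$ is feasible, and selects the planted leaves. Conversely, take any feasible tuple and a word $w$ of length $i$. Every edge inside $X_w$ forces agreement on the first $i$ entries. Since $X_w$ is connected, all its vertices share these entries. There are $K^i$ such words, so $\nu_i\le1$. ∎

*Proof of Theorem 3.* Fix $r$ such that, for every $b$, the class contains a forest of $b$ disjoint $r$-copies of $T_{h,b}$. We first make the path lengths depend only on the level. Work upward from the leaves. At each branching vertex, keep the branches with the most frequent sequence of path lengths, and do the same for the $b$ trees. There are at most $r^{h-1}$ sequences, so at least $b/r^{h-1}$ branches or trees survive each time.

Some sequence occurs for infinitely many $b$. The class is subgraph-closed, so it contains the forest with these lengths for every $b$.

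Let $G$ be this forest with $b=|\mathcal S|$, colored by distance from the roots. Identify its leaves with $\mathcal S^h$. The formula has a variable $x_w$ for each $w\in[K]^h$. It says that each $x_w$ is a leaf, and that $x_w$ and $x_{w'}$ have the same ancestor at level $i$ whenever $w$ and $w'$ share their first $i$ letters. This is a first-order formula of bounded length. It allows the planted leaves and forces every $\nu_i\le1$. ∎

Connectivity gives a single budget in place of one per level, so we make all levels equally expensive.

*Proof of Theorem 4.* In the tree of sequences, replace each edge above a sequence of length $i$ by a path of length $K^{h-i}$. All vertices are facilities, only the leaves cover anything, and $k=1+hK^h$. The planted leaves and the root span a subtree with at most $\sum_{i=1}^hK^iK^{h-i}=k-1$ edges.

Now take a connected set of at most $k$ vertices, and let $Y$ be the leaves it contains. We may assume $Y\neq\emptyset$. If $Y$ has at least two prefixes of length $i$, the set contains the whole path above each of them. These paths have $\nu_iK^h$ edges in total. Such levels therefore contribute at most $h$ to $\sum_{i=0}^h\nu_i$. The other levels contribute at most $\sum_iK^{-i}\le2$.

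Applying (1) with the same $a$ at every level gives
$$A_0\le(h+2)\,\big(a^2/2+\delta+e^{-ah}\big).$$
With $a=2(\ln h)/h$ and $\delta=h^{-2}$, this is $O((\log h)^2/h)$. Since $h$ is an arbitrary constant, no constant factor is possible for coverage. By (2), the clustering gaps tend to $3$ and $9$. ∎

## References

- [AGK+04] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
- [ANSW17] S. Ahmadian, A. Norouzi-Fard, O. Svensson, J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *FOCS* 2017.
- [AYZ95] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- [CCPV11] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- [CGK+19] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP* 2019. arXiv:1904.12334.
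- [CP05] C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS* 2005.
- [DKT13] Z. Dvořák, D. Král', R. Thomas. Testing first-order properties for subclasses of sparse graphs. *J. ACM*, 2013.
- [DLP25] H. Dai, S. Li, S. Peng. On tight FPT time approximation algorithms for $k$-clustering problems. arXiv:2512.04614.
- [Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- [GJ21] D. Goyal, R. Jaiswal. Tight FPT approximation for socially fair clustering. arXiv:2106.06755.
- [GK99] S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms*, 1999.
- [GK11] M. Grohe, S. Kreutzer. Methods for algorithmic meta theorems. *Contemp. Math.* 558, 2011.
- [GKS17] M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. *J. ACM*, 2017.
- [GLR+24] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. *STOC* 2024.
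- [GPS+24] J. Gajarský, M. Pilipczuk, M. Sokołowski, G. Stamoulis, S. Toruńczyk. Elementary first-order model checking for sparse graphs. *LICS* 2024. Numbering follows arXiv:2401.16230.
- [Gro07] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.
- [GSS01] M. Grohe, T. Schwentick, L. Segoufin. When is the evaluation of conjunctive queries tractable? *STOC* 2001.
- [HK03] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC* 2003.
- [HMM26] M. Hajiaghayi, M. Mahdian, V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229.
- [HP98] D. Hochbaum, A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Res. Logist.*, 1998.
- [IJK+26] T. Inamdar, S. Jana, M. Kundu, D. Lokshtanov, S. Saurabh, M. Zehavi. FPT approximations for connected maximum coverage. arXiv:2601.08639.
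- [IMR18] M. Ishihata, T. Maehara, T. Rigaux. Algorithmic meta-theorems for monotone submodular maximization. arXiv:1807.04575.
- [KN11] G. Kortsarz, Z. Nutov. Approximating some network design problems with node costs. *Theoret. Comput. Sci.*, 2011.
- [KS12] R. Krishnaswamy, M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. *SODA* 2012.
- [LRSZ20] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. *SODA* 2020.
- [Man20] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA* 2020.
- [NO12] J. Nešetřil, P. Ossona de Mendez. *Sparsity*. Springer, 2012.
- [Ope26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, September 2026.
- [Rao11] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 2011.
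- [RS86] N. Robertson, P. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory Ser. B*, 1986.
- [Sch83] R. Schmidt. Ein Ordnungsbegriff für Graphen ohne unendliche Wege mit einer Anwendung auf $n$-fach zusammenhängende Graphen. *Arch. Math.*, 1983.
- [Sub27] A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921.

## A Omitted Proofs

*Proof of Claim 11.* Call a function on $V(G)$ guided if its graph is a guided relation. We first show that $\varphi$ is equivalent on $G$ to a quantifier-free formula of bounded size that uses only equality, unary predicates and guided functions, all computable in FPT time. This is the quantifier elimination of [DKT13]. We give the argument by depth-first forests (see [GK11]), because we need the functions to be guided by $G$ itself.

Consider first an existential formula $\theta(\bar x)$ with $p$ variables in all, over unary predicates and guided relations. Take the partition of (F4). Then $\theta(\bar x)$ holds if and only if it holds inside some union $W$ of at most $p$ parts that contains $\bar x$.

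Fix $W$ and a depth-first forest of $G[W]$. It has bounded height, and every edge of $G[W]$ joins a vertex to an ancestor. Label each vertex with its depth, its predicates, and its relations to itself and to its ancestors. Define the *type* of a vertex from the leaves up: it consists of the label and the number of children of each type, capped at $p$. There are boundedly many types.

Suppose two tuples with fewer than $p$ entries correspond under a type-preserving isomorphism of their ancestor closures. This isomorphism extends to any further vertex and its ancestors. Indeed, each vertex has fewer than $p$ children in the closure. If it has an unused child of some type, then so does its image, and we continue downward. The same holds for unused roots, as both closures lie in one forest.

These isomorphisms preserve all predicates and relations, so they carry witnesses for $\theta$ to witnesses. Hence the truth of $\theta(\bar x)$ in $W$ depends only on the types of the iterated parents of $\bar x$ and the equalities among them. There are boundedly many such descriptions, and (F3) tells us which are realized by tuples satisfying $\theta$ in $W$. Their disjunction, over all $W$, is the required formula. The parent functions are guided, if we let them fix the roots and the vertices outside $W$.

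For general $\varphi$, use induction on its structure. Atoms are existential formulas, and Boolean connectives are immediate. If $\chi$ is quantifier-free, then $\exists y\,\chi$ takes the form treated above once we name each term by a variable and replace each function by its graph.

It remains to turn the quantifier-free formula into systems. Take one variable for each of its subterms, including $x_1,\dots,x_k$. Enumerate the complete specifications of their predicates and equalities that make the formula true. Predicates become lists. Equalities, and the link between a term $t$ and a term $\sigma(t)$, become guided relations. To enforce the inequalities, try every map from (F5) and every assignment of distinct values of that map to the equality classes, and restrict the lists accordingly. ∎

*Proof of Claim 12.* Let $M=(2r+1)b$ and $m=M^{r+1}$. In a breadth-first tree from a center of the graph, keep only the paths to the roots of the $m$ copies. The resulting tree has height at most $r$ and at least $m$ vertices, so some vertex $u$ has at least $M$ children. This gives paths $P_1,\dots,P_M$ from $u$ to the roots of distinct copies $D_1,\dots,D_M$. They have lengths between $1$ and $r$, and share only $u$.

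Say that $i\ne j$ conflict if $P_i$ meets $D_j$ or $P_j$ meets $D_i$. Each path meets at most $r$ other copies. The conflict graph is therefore $2r$-degenerate, and has an independent set $I$ of size $b$.

For $i\in I$, remove from $D_i$ the at most $r$ branches at its root that meet $P_i$. What remains contains an $r$-copy of $T_{h,b}$ with the same root. These copies and their paths form an $r$-copy of $T_{h+1,b}$ rooted at $u$. ∎

## B Extensions to Related Problems

### B.1 Classes of Bounded Expansion

*Proof of Theorem 5.* By Claim 11 and (F4), it suffices to treat a guided system whose lists lie in an induced subgraph with a depth-first forest of bounded height. Each component of the system takes its values in a single tree. For each component, take the union over the trees, split at the root, and recurse on the forest below it. Each vertex is visited a bounded number of times, so the expression has FPT size.

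Let the *weight* of a node be the number of centers it assigns, and drop factors of weight zero. At a union, return the best answer of a child. At a product, call each factor once, on the marginal function given the earlier answers. Call a heaviest factor last.

We show by induction that a node of weight $w$ is solved within the factor $1/\rho$, where $\rho=1+\log_2w$. Only products with at least two factors need an argument. Every factor but the last has weight at most $w/2$, so it is solved within $1/(\rho-1)$.

Let $S'$ and $O'$ be the parts of our answer and of an optimum that come from these factors, and let $S''$ and $O''$ come from the last factor. Summing the greedy guarantees and using submodularity gives $g(O'\mid S')\le(\rho-1)g(S')$. Hence
$$g(O)\le g(S')+g(O'\mid S')+g(O''\mid S')\le\rho\,g(S')+\rho\,g(S''\mid S')=\rho\,g(S'\cup S'').\qquad∎$$

### B.2 Facility Location

*Proof of Theorem 6.* Write $\lambda=\lambda_h$ and $\theta=e^{-\alpha_{h-1}\lambda}$, so that $\lambda=1+2\theta$.

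**Algorithm.** Guess the size of an optimum $O$, the lists of Lemma 7, and the partitions $Q_i$ that $O$ induces. Guess the largest opening cost $M$ that $O$ pays. For each block, guess the cost of its class rounded up to a multiple of $\varepsilon M/(hk)$, and forbid more expensive classes for that block.

The construction in Lemma 10(a) now gives a product $\mathcal F_1\otimes\dots\otimes\mathcal F_m$ containing $O$, whose factors have product depth at most $h-1$. The largest opening costs in the factors sum to at most $(1+\varepsilon)\,\mathrm{open}(O)$.

At this top product, run Maximize for $\lceil\lambda N\rceil$ rounds, with fresh variables $\tau_i$ for each batch of $N$ rounds. Use the function $g$ of Corollary 8. In the analysis of Lemma 9, let $R^{-i}$ omit only what factor $i$ contributes in the current batch. The same recurrence then gives $\mathbb E\,g(R)\ge(1-\theta-\varepsilon)g(O)$ for large $N$.

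The first batch supplies a tuple respecting the lists, so $\mathrm{cost}(R)=U-g(R)$. Hence $\mathbb E\,\mathrm{cost}(R)\le(1+2\theta+O(\varepsilon))\,\mathrm{cost}(O)$. Each factor contributes at most $\lambda+1/N$ members in expectation, so $\mathbb E\,\mathrm{open}(R)\le(\lambda+O(\varepsilon))\,\mathrm{open}(O)$. The cheapest outcome is a $(\lambda+O(\varepsilon))$-approximation.

**Hardness.** Use the product instance, with the partitions from Theorem 1. Apply (1) with $a=\lambda\alpha_{h-1}$ for $i=1$, and with $a=\alpha_{h-i}$ for $i\ge2$. Chaining these inequalities gives
$$A_0\le c_0+\sum_{i=1}^hc_i\nu_i+\delta\sum_{i=0}^{h-1}\nu_i,$$
with positive constants $c_i$ that depend only on $h$. Put $c=\sum_{i\ge1}c_i$.

Evaluate the chain at $\delta=0$ and $\nu_1=\dots=\nu_h=\lambda$. The bound on $A_i$ is then $\lambda\alpha_{h-i}$ for $i\ge1$, and the bound on $A_0$ is $1-\theta$. So $c_0+\lambda c=1-\theta$.

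Give each class of $\mathcal P_i$ the opening cost $2c_i|C|/K^i$. Rounding the $c_i$ to rationals changes the gap arbitrarily little. The planted leaves cost at most $1+2c$ per client. In the soundness case, the cost per client of any solution is
$$3-2A_0+2\sum_{i\ge1}c_i\nu_i\ \ge\ 3-2c_0-2\delta\sum_i\nu_i\ =\ \lambda(1+2c)-2\delta\sum_i\nu_i .$$
A single leaf costs at most $3+2c$ per client, so every optimal solution has $\sum_i\nu_i=O_h(1)$. Thus $k=O_h(K^h)$ is a valid parameter, and the gap tends to $\lambda$ as $\delta\to0$. ∎

## C Reduction from Label Cover to Max Coverage

We prove Lemma 13 by Feige's reduction [Fei98], in the form given in [CGK+19]. We replace their hypergrids by hash functions of bounded independence, which allows the large alphabets that PIH provides.

A Label Cover instance has a bipartite graph $(U\cup V,E)$ and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies $e=uv$ if $\pi_e(\sigma(u))=\sigma(v)$. The constraint–variable game of a binary CSP is such an instance, and all vertices of $U$ have the same degree. In the soundness case of PIH its value is at most $1-\eta_0/2$.

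Parallel repetition reduces the value of such games exponentially, at a rate independent of the alphabets [Rao11]. So under PIH, for every $\eta>0$, no FPT algorithm with parameter $|E|$ distinguishes value $1$ from value at most $\eta$ on $U$-regular instances.

**Construction.** Let $\Lambda=\ln(1/\delta)$. Choose a power of two $a\ge2$ such that $(1-1/a)^{as}\ge e^{-s}-\delta/3$ for all $s\in[0,\Lambda]$. Put
$$D=\lceil3a\Lambda/\delta\rceil,\qquad\eta=\delta/(3a^2D^2),\qquad K=a|U| .$$

A random element $(v,e_1,\dots,e_a,x)$ is drawn as follows. The vertex $v\in V$ is chosen with probability proportional to its degree. The edges $e_j=u_jv$ are independent and uniform among the edges at $v$. The function $x:\Sigma_V\to[a]$ is chosen independently from a $D$-wise independent family with uniform values. Polynomials of degree less than $D$ over a field of characteristic two give such a family of polynomial size. Duplicating each element a number of times bounded in terms of $|E|$ makes the distribution uniform.

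For $j\in[a]$, $u\in U$ and $\ell\in\Sigma_U$, the set $S(j,u,\ell)$ contains the elements with $u_j=u$ and $x(\pi_{e_j}(\ell))=j$.

**Completeness.** If $\sigma$ satisfies every edge, the $K$ sets $S(j,u,\sigma(u))$ cover everything. For a given element, take $j=x(\sigma(v))$ and $u=u_j$.

**Soundness.** Take $t$ sets. We may assume $t\le\Lambda K$, since the bound is trivial otherwise. Let $L(j,u)$ be the set of labels chosen with $(j,u)$. For a random element, put
$$B_j=\pi_{e_j}(L(j,u_j)),\qquad Z=\sum_j|L(j,u_j)| .$$
Each $u_j$ is uniform in $U$, so $\mathbb E\,Z=at/K$. By Markov's inequality, $\Pr[Z>D]\le\delta/3$.

Fix $j\ne j'$ and label the instance at random. Give each $u$ a uniform label from $L(j,u)$. For each $v$, pick a uniform edge $u'v$ and project a uniform label from $L(j',u')$ along it. Use arbitrary labels when these sets are empty.

A uniform edge and the edge picked at its endpoint in $V$ are distributed as $(e_j,e_{j'})$. So the expected fraction of satisfied edges is at least $\Pr[Z\le D,\ B_j\cap B_{j'}\ne\emptyset]/D^2$. This fraction is at most $\eta$. A union bound shows that, except with probability $\delta/3+a^2D^2\eta=2\delta/3$, we have $Z\le D$ and the sets $B_j$ are pairwise disjoint.

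Condition on such a choice of $v,e_1,\dots,e_a$. The element is uncovered exactly when $x$ avoids one prescribed value at each of at most $Z\le D$ distinct labels. This has probability at least $(1-1/a)^Z$. By convexity, the uncovered fraction is at least
$$\mathbb E\big[(1-1/a)^Z\big]-2\delta/3\ \ge\ (1-1/a)^{at/K}-2\delta/3\ \ge\ e^{-t/K}-\delta .\qquad∎$$
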